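# How sequential is the search for a good submatrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

The `maxvol` algorithm finds a $(1+\delta)$-dominant $r\times r$ submatrix of an $n\times r$ matrix by $O(\delta^{-1}r\log r)$ consecutive row swaps. We ask whether another method can avoid such a long chain of steps, and prove two lower bounds for small tolerances. The first is unconditional. For every $\varepsilon>0$ there is a fixed $\delta>0$ such that, on some matrices with $n$ polynomial in $r$, every algorithm that scans the rows needs $r^{1-\varepsilon}$ passes or $n^{1-\varepsilon}$ bits of memory. The second concerns machines with free access to the matrix. Parallel time polynomial in $\log n$ and $1/\delta$ is impossible with quasi-polynomially many processors, unless every problem in P has a randomized algorithm with polylogarithmic time and quasi-polynomially many processors.

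## 1 Introduction

Cross approximation, interpolation and rank-revealing factorizations all depend on one operation. In a tall $n\times r$ matrix $A$ of full rank, one has to select a nonsingular $r\times r$ submatrix $A_\square$ such that

$$|AA_\square^{-1}|\le 1+\delta, \tag{1}$$

where $|\cdot|$ is the largest modulus of an entry. Goreinov, Oseledets, Savostyanov, Tyrtyshnikov and Zamarashkin [1] do this with the `maxvol` algorithm. While (1) fails, it swaps one row and multiplies the volume $|\det A_\square|$ by more than $1+\delta$. The same iteration gives semi-optimal bases [2], strong rank-revealing QR [3] and barycentric spanners [4]. A local volume condition of this type is also necessary for rank-revealing pivoting with bounded interpolation coefficients [5].

Greedy selection loses a factor of at most $r!$ in volume [6], so $O(\delta^{-1}r\log r)$ swaps suffice for $\delta\le1$; see [7] for refinements. Each swap takes one pass over the matrix and memory for $O(r^2)$ numbers, but it cannot start before the previous swap is finished. This is costly when $A$ is streamed or distributed. Tournament pivoting [8] avoids the waiting, at the price of a bound in (1) that grows with $r$ and with the depth of the tournament. Can we have both a bound close to 1 and a short chain of steps?

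We give two negative answers. They apply to every algorithm, whichever submatrix satisfying (1) it returns.

* For every $\varepsilon>0$ there is a fixed tolerance, of order $\varepsilon^2$, that requires $r^{1-\varepsilon}$ passes or $n^{1-\varepsilon}$ bits of memory, for all large $r$ and a suitable $n=r^{O(1/\varepsilon)}$ (Theorem 1). So one must either make almost as many passes as `maxvol` or keep almost a bit for every row. The same bounds hold for the messages and bits exchanged by two processors.
* An algorithm with parallel time polynomial in $\log n$ and $1/\delta$, using quasi-polynomially many processors, would parallelize every polynomial-time computation in the sense stated in the abstract (Theorem 2). Here the hard instances have $1/\delta$ polylogarithmic in $n$.

Some restriction on the tolerance is necessary: for fixed $\delta>1$, two processors need only $O(\sqrt r)$ messages (Proposition 1). Our constants do not reach the value $\delta=10^{-2}$ suggested in [1].

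The closest earlier results are the P-completeness of computing the pivots of Gaussian elimination [9] and of exact local search in unweighted problems such as maximum cut [10]. The first concerns prescribed pivot sequences, and the second allows no tolerance. We know of no earlier lower bound on the number of passes for (1). Section 2 builds on pointer chasing [11] and on the idea of hiding pointers in set intersections [12]. Section 3 uses the polynomial encoding of computations from [13], built up one step at a time, as in incremental proof systems [14].

### 1.1 Notation

We write $e_j$ for the $j$-th column of the identity matrix and $P_{j,:}$ for the $j$-th row of $P$. The sum of the moduli of the entries of a vector $p$ is $\|p\|_1$. We put $[N]=\{1,\dots,N\}$. An algorithm returns the indices of the selected rows. A randomized algorithm must succeed with probability at least $2/3$ on every input.

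### 1.2 Definitions and a basic lemma

**Definition 1.** A submatrix satisfying (1) is called *$(1+\delta)$-dominant*.

All our hard matrices have the following form.

**Definition 2.** Let $1\le h\le s$ and $0<\theta\le1/6$. We call $A$ an *$(s,h,\theta)$-pattern matrix* if each of its rows is

$$e_j^\top+\frac{\theta}{s}\,p^\top,\qquad p\in\mathbb Z^r,\quad p_j=0,\quad \|p\|_1\le s,\quad |p|\le h,$$

and every $j\in[r]$ occurs. We say that this row belongs to *slot* $j$ and has *pattern* $p$.

A choice of one row in each slot gives a diagonally dominant matrix $I+(\theta/s)P$, so $A$ has full rank.

**Definition 3.** Given such a choice, the *score* of a row of slot $j$ with pattern $p$ is

$$\sigma_j(p)=-\sum_l p_lP_{lj}.$$

Dominance forces every slot to select a row with nearly the best score.

**Lemma 1.** *Let $A$ be an $(s,h,\theta)$-pattern matrix and let $\delta\le\theta^3h/s$. Every $(1+\delta)$-dominant submatrix has exactly one row in each slot. In each slot, no score exceeds that of the selected row by more than $4\theta hs$.*

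**Proof.** Put $W=A_\square^{-1}$. Applying (1) to a row of slot $j$ gives $|W_{j,:}|\le2+\theta|W|$. Hence $|W|\le12/5$. If two selected rows $a,a'$ belonged to one slot, we would have

$$1=|(a-a')W|\le2\theta|W|<1 .$$

So, after reordering, $A_\square=I+E$ with $E=(\theta/s)P$.

The rows of $E$ have 1-norm at most $\theta$, and $|E|\le\theta h/s$. The Neumann series gives

$$We_j=e_j-Ee_j+v,\qquad |v|\le\frac{\theta}{1-\theta}\cdot\frac{\theta h}{s}.$$

Take a row $a$ of slot $j$ with pattern $p$, and let $\Delta$ be its score minus the selected score. Since $p_j=P_{jj}=0$,

$$1+\delta\ge aWe_j=1+\frac\theta s\,(p^\top-P_{j,:})We_j\ge1+\frac{\theta^2}{s^2}\Delta-\frac{3\theta^3h}{s}.$$

Therefore $\Delta\le4\theta hs$. $\square$

We will arrange the slots in layers so that a correct layer forces the next one to be correct. The difficulty is that interactions are symmetric: the term $-P_{jl}P_{lj}$ enters the scores of both slots. A wrong layer can therefore hold its predecessor in a wrong state. Geometrically decreasing weights would prevent this, but would make $\delta$ exponentially small. We keep the weights equal in all layers, and instead make wrong choices interact very little.

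## 2 Number of passes

### 2.1 Matrices that hide a path

We need many sparse graphs that overlap little, even when every vertex chooses its own graph.

**Lemma 2.** *Let $d\ge10^5$ be an integer, let $k\ge10^{11}d^2$ be a multiple of $8000d$, and let $U\le k^{d/40000}$. Put $m=dk/8000$. There are simple $d$-regular bipartite graphs $G_1,\dots,G_U$ on the same $k+k$ vertices with the following properties.*

*(a) In each $G_z$, any $k/400$ left vertices and any $k/400$ right vertices span fewer than $m$ edges.*

*(b) Assign an arbitrary $z(v)\in[U]$ to each vertex $v$. Then fewer than $m$ pairs $(v,v')$ with $z(v)\ne z(v')$ are edges of both $G_{z(v)}$ and $G_{z(v')}$.*

**Proof.** Split each side into $d$ parts of size $k/d$. To form $G_z$, join every left part to every right part by an independent uniform perfect matching. A matching of size $k'$ contains $i$ given pairs with probability at most $(k'-i)!/k'!\le(e/k')^i$. So any $i$ distinct statements of the form "this pair is an edge of $G_z$" hold together with probability at most $(ed/k)^i$.

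We have $U\le2^{m/5}$ and $4^k\le2^{m/5}$. Thus (a) fails with probability at most

$$U4^k\binom{k^2/160000}{m}\Big(\frac{ed}k\Big)^m\le U4^k\Big(\frac{e^2}{20}\Big)^m\le2^{-3m/5}.$$

Property (b) fails with probability at most

$$U^{2k}\binom{k^2}{m}\Big(\frac{ed}k\Big)^{2m}\le k^{2m/5}\Big(\frac{8000e^3d}{k}\Big)^m\le k^{-m/10}.$$

The sum of these bounds is less than 1. $\square$

We call the elements of $[U]$ *keys*, and fix a key $z_0$. Consider $T$ lists, each consisting of $N$ ordered pairs of keys. They *hide a path* if list $t$ contains a pair $(z_{t-1},z_t)$ at some position $i_t$, for $t=1,\dots,T$. The path is *isolated* if $z_0,\dots,z_T$ and the keys of all the other pairs are distinct.

From the lists we build a $(2d,1,1/16)$-pattern matrix with $r\ge(T+1)k$ columns. There are layers $0,\dots,T$ of $k$ slots each. Every graph $G_z$ can be placed between two consecutive layers. For $t\ge1$, each slot $j$ of layer $t$ gets one row for every pair $(z,z')$ in list $t$. Its pattern equals

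* $-1$ at the neighbors of $j$ in layer $t-1$ according to $G_z$;
* $+1$ at the neighbors of $j$ in layer $t+1$ according to $G_{z'}$, if $t<T$;
* $0$ elsewhere.

Each slot of layer 0 has a single row, with $+1$ at its neighbors in layer 1 according to $G_{z_0}$. Each remaining slot has a single row with zero pattern. In total there are $n\le rN$ rows.

**Lemma 3.** *Suppose that the lists hide an isolated path and $\delta\le2^{-13}/d$. In every $(1+\delta)$-dominant submatrix and every layer $t\ge1$, fewer than $k/400$ slots select a position other than $i_t$.*

**Proof.** Call such slots *wrong*. Layer 0 has none. Suppose that layer $t-1$ has fewer than $k/400$ wrong slots, while layer $t$ contains a set $B$ of $k/400$ wrong slots.

Say that a row *points* to the slots where its pattern is nonzero. Its score is the number of these slots whose selected rows point back. For $j\in B$, let $\sigma_j$ be the selected score, and let $d_j$ be the number of wrong neighbors of $j$ in layer $t-1$ according to $G_{z_{t-1}}$. The row of slot $j$ with position $i_t$ has score at least $d-d_j$. By Lemma 1,

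$$d/2\le d_j+\sigma_j. \tag{2}$$

Property (a) gives $\sum_{j\in B}d_j<m$. The keys of a wrong slot differ from all keys used in the adjacent layers. So property (b), applied to each of these layers, gives $\sum_{j\in B}\sigma_j<2m$. Summing (2) over $B$ yields $10m<3m$, a contradiction. $\square$

Thus every $(1+\delta)$-dominant submatrix reveals $i_T$.

### 2.2 Cost of following the path

Give the odd lists to one processor and the even lists to the other. Choose $z_1,\dots,z_T$, $i_1,\dots,i_T$ and all pairs outside the path independently and uniformly. The processors have unlimited computing power and send messages in turn, the owner of list 1 first. A protocol with $c$ bits has at most $2^c$ transcripts, and its answer is determined by the transcript.

**Lemma 4.** *Let $N\ge3$ and $c\ge\ln N$. A deterministic protocol with fewer than $T$ messages and at most $c$ bits finds $i_T$ with probability at most $1/N+4T\sqrt{c/N}$.*

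**Proof.** Put $\omega=(i_t,z_t)_{t\le T}$, and let $\omega_{\le t}$ consist of its first $t$ terms. Let $\mathcal P_t$ be the joint law of $\omega$ and the first $t$ messages. We construct a law $\mathcal Q_t$ in which $\omega$ is uniform, the messages are generated from $\omega_{\le t}$ alone, and

$$\|\mathcal P_t-\mathcal Q_t\|_1\le7t\sqrt{c/N}. \tag{3}$$

This proves the lemma, because for $t<T$ the answer is correct with probability $1/N$ under $\mathcal Q_t$.

Start with $\mathcal Q_0=\mathcal P_0$. Message $t$ is sent by the owner of list $t$. The part of the path in its later lists is

$$\xi=(i_u,z_{u-1},z_u)_{u=t+2,\,t+4,\dots}.$$

This variable is uniform and independent of $\omega_{\le t}$. Fix $\omega_{\le t}$ and a sequence $\tau$ of $t-1$ messages. Let $F_\mu$ be the set of inputs of the sender that produce its messages in $\tau$ and then the message $\mu$. Put

$$a_\mu(\xi)=\Pr(F_\mu\mid\omega_{\le t},\xi),\qquad \bar a_\mu=\mathbb E_\xi a_\mu,\qquad a=\sum_\mu a_\mu,\qquad \bar a=\sum_\mu\bar a_\mu .$$

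Given $\omega$, the two inputs are independent. Hence the true law of the next message is $K(\mu)=a_\mu/a$. We define $\mathcal Q_t$ by extending $\mathcal Q_{t-1}$ with the law $\bar K(\mu)=\bar a_\mu/\bar a$. If $\bar a=0$ we take any fixed law for $\bar K$, and if $a=0$ we put $K=\bar K$.

We first show that, for $\bar a_\mu>0$,

$$\mathbb E_\xi\,|a_\mu/\bar a_\mu-1|\le\sqrt{2\ln(1/\bar a_\mu)/N}. \tag{4}$$

Given only $\omega_{\le t}$, the later lists of the sender are uniform, and the positions $i_u$ in them are independent of its input. After conditioning on $F_\mu$, these lists have relative entropy at most $\ln(1/\bar a_\mu)$ with respect to the uniform law. The $N$ simultaneous cyclic shifts of any choice of positions split their entries into $N$ disjoint groups. Relative entropy with respect to a product law is superadditive. So $\xi$, conditioned on $F_\mu$, has relative entropy at most $\ln(1/\bar a_\mu)/N$. Its density is $a_\mu/\bar a_\mu$, and (4) is Pinsker's inequality.

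Call $(\tau,\omega_{\le t})$ *rare* if $\bar a<e^{-2c}$. Since $\Pr(\tau\mid\omega)\le a$, the rare event has $\mathcal P_{t-1}$-probability at most $2^ce^{-2c}\le1/N$. Outside this event we use

$$\|K-\bar K\|_1\le\frac2{\bar a}\sum_\mu|a_\mu-\bar a_\mu|.$$

The entropy of $\bar K$ is at most $c$. Hence (4) and Jensen's inequality give

$$\mathbb E_\xi\|K-\bar K\|_1\le2\sqrt{2(c+\ln(1/\bar a))/N}\le2\sqrt{6c/N}.$$

Finally,

$$\|\mathcal P_t-\mathcal Q_t\|_1\le\|\mathcal P_{t-1}-\mathcal Q_{t-1}\|_1+\sum_{\tau,\omega}\min(\mathcal P_{t-1},\mathcal Q_{t-1})\,\|K-\bar K\|_1 .$$

On the rare event, bound the minimum by $\mathcal P_{t-1}$. Elsewhere bound it by $\mathcal Q_{t-1}$, under which $\xi$ is independent of $(\tau,\omega_{\le t})$. The last sum is at most $2/N+2\sqrt{6c/N}\le7\sqrt{c/N}$, which proves (3). $\square$

### 2.3 The lower bound

A *streaming algorithm* reads the rows in a fixed order, several times, and holds the answer in its memory at the end. Its computation between reads is unrestricted.

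**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<\varepsilon<1$ and $0\le\delta\le c_0\varepsilon^2$. For all sufficiently large $r$ there is $n=r^{O(1/\varepsilon)}$ such that, to find a $(1+\delta)$-dominant submatrix of an $n\times r$ matrix of full rank,*

*(a) every randomized streaming algorithm needs at least $r^{1-\varepsilon}$ passes or at least $n^{1-\varepsilon}$ bits of memory;*

*(b) every randomized protocol for two processors, each holding some of the rows, needs at least $r^{1-\varepsilon}$ messages or at least $n^{1-\varepsilon}$ bits.*

*If $\delta\le c_0/\ln r$, both statements hold with $c_0r/\ln^2r$ in place of $r^{1-\varepsilon}$.*

**Proof.** Put

$$b=\lceil5/\varepsilon\rceil,\qquad N=r^b,\qquad U=r^{2b+3},\qquad d=\lceil10^5(2b+3)/\varepsilon\rceil .$$

Let $k$ be the least multiple of $8000d$ with $k\ge r^{\varepsilon/2}$, and let $T=\lfloor r/k\rfloor-1$. For large $r$, Lemma 2 applies. Since $d=O(\varepsilon^{-2})$, we have $\delta\le2^{-13}/d$ if $c_0$ is small enough.

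Draw the lists as in Section 2.2. The path is isolated with probability at least $1-(2NT)^2/U\ge1-4/r$. Each processor forms the rows of its own lists, and the first also takes the fixed rows.

Suppose that a protocol uses at most $T-2$ messages and $r^{b-3}$ bits. By adding an empty message, we may assume that the first processor starts. Fixing the random bits and using Lemma 3, we obtain a deterministic protocol that finds $i_T$ with probability at least $2/3-4/r$. But Lemma 4 bounds this probability by $1/N+4r^{-1/2}$. So no such protocol exists.

Now $n\le r^{b+1}$ gives $n^{1-\varepsilon}\le r^{b-4}$, and $T-2\ge2r^{1-\varepsilon}$ for large $r$. This proves (b).

For (a), put the rows of the first processor at the start of the stream. The processors simulate each pass with two messages, each containing the current memory. An algorithm violating (a) would thus give at most $T-2$ messages and at most $r\cdot r^{b-4}$ bits, which we have excluded.

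For the last assertion take $d=\lceil\ln r\rceil$ and $k=10^{12}d^2$ instead. Then $U\le k^{d/40000}$ still holds for large $r$, and $T$ is of order $r/\ln^2r$. The rest of the proof is unchanged. $\square$

The bound does not come from ill-conditioning or long numbers. The entries of the hard matrices are $0$, $1$ and $\pm1/(32d)$, and every submatrix with one row per slot has $\infty$-norm condition number at most $17/15$.

Part (b) cannot be extended to all constant tolerances.

**Proposition 1.** *For fixed $\delta>1$, two processors with unlimited computing power can find a $(1+\delta)$-dominant submatrix with $O(\sqrt r)$ messages of at most $r$ rows each.*

**Proof.** Each processor sends a maximum-volume basis of its row space, chosen among its rows. In this basis all minors of the coefficient matrix of its rows are at most 1 in modulus. By the Cauchy–Binet formula, the best submatrix among the transmitted rows has volume within a factor $\binom{2r}r\le4^r$ of the maximum.

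Put $\Gamma=e^{\sqrt r}$. While one processor can multiply the volume by more than $\Gamma$ by inserting any number of its own rows, it does so. This happens $O(\sqrt r)$ times. Let $A_\square$ be the result, and continue with ordinary `maxvol` swaps.

After $m$ swaps, the volume gain is the modulus of a minor of $AA_\square^{-1}$ of order at most $m$. Expand this minor along the rows of the first processor. There are at most $2^m$ terms, each a product of two minors of modulus at most $\Gamma$. Hence $(1+\delta)^m\le2^m\Gamma^2$, so $m=O(\sqrt r)$. Every exchange costs $O(1)$ messages. $\square$

## 3 Parallel time

The matrices of Section 2 are easy for a machine that sees all rows at once, since it can look for repeated keys. We now replace the hidden path by the history of a computation.

### 3.1 A computation as a sequence of tables

Evaluation of Boolean circuits is P-complete [15]. Take a circuit with $M=2^\ell$ gates, where $\ell$ is large. Number the gates in topological order, with the output last, and identify the numbers with the points of $\{0,1\}^\ell$. We may assume that the gate values satisfy

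$$g_a=\alpha_a-\beta_a\,g_{L_a}g_{R_a}.$$

Here $\beta_a=0$ for an input with value $\alpha_a$. For a NAND gate, $\alpha_a=\beta_a=1$ and $L_a,R_a<a$.

Put $d=5\ell$ and $\kappa=\ell^3$, and choose a prime $p$ with $2d\kappa<p\le4d\kappa$. All functions below are defined on $X=\mathbb F_p^{3\ell}$. We write a point as $(x,y)$, where $y=(y',y'')$ and $x,y',y''\in\mathbb F_p^\ell$. An expression $f(x)$ with a short argument means $f(x,0)$.

Let $\chi_a$ be the multilinear polynomial equal to 1 at $a$ and to 0 at the other points of $\{0,1\}^\ell$. For $0\le j\le M$ consider the system

$$S_{j,0}(x,y)=f_j(y')f_j(y'')\sum_{a\le j}\beta_a\chi_a(x)\chi_{L_a}(y')\chi_{R_a}(y''), \tag{5}$$

$$S_{j,i}=S_{j,i-1}\big|_{y_i=0}+S_{j,i-1}\big|_{y_i=1},\qquad i=1,\dots,2\ell, \tag{6}$$

$$f_j(x,y)=\sum_{a\le j}\alpha_a\chi_a(x)-S_{j,2\ell}(x,y). \tag{7}$$

It has exactly one solution. Indeed, eliminating the $S_{j,i}$ gives

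$$f_j(x,y)=\sum_{a\le j}\chi_a(x)\big(\alpha_a-\beta_af_j(L_a)f_j(R_a)\big),$$

and induction on $a$ shows that $f_j=\sum_{a\le j}g_a\chi_a(x)$. We call $(f_j,S_{j,0},\dots,S_{j,2\ell})$ *group* $j$. Its members have degree at most $d$. The next group can be built one member at a time, starting from

$$f_{j+1}=f_j+\chi_{j+1}(x)\big(\alpha_{j+1}-\beta_{j+1}f_j(L_{j+1})f_j(R_{j+1})\big) \tag{8}$$

and continuing by (5) and (6).

Define vector-valued functions $F_0,\dots,F_T$ on $X$, which we call *tables*. The table $F_0$ is group 0, which is zero. To obtain $F_{t+1}$ from $F_t$, append the next member of the next group. If this completes the new group, discard the old one. Thus $T=(2\ell+2)M$, and $F_T$ is group $M$. The tables have three properties.

1. $F_t$ has at most $4\ell+4$ components, each of degree at most $d$.
2. $F_t$ is the only solution of the identities (5)–(7) for its complete group together with the defining identities of its other members. Checking them at one point takes $O(\ell)$ values of the table. On a table of degree at most $d$, they have degree at most $3d$.
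3. Every value of $F_{t+1}$ is given by a known formula in $O(1)$ values of $F_t$.

### 3.2 A local test

We use the following result of Rubinfeld and Sudan [16]. Let $p>2d$ be prime and let $f:X\to\mathbb F_p$. Suppose that the $(d+1)$-st finite difference of $f$ along a uniformly random progression $u+iv$, $0\le i\le d+1$, is nonzero with probability at most $1/(2(d+2)^2)$. Then $f$ differs from a polynomial of degree at most $d$ on at most a fraction $1/(d+2)^2$ of $X$.

Let $G$ be an arbitrary function that is claimed to be $F_t$. The next procedure checks the claim and predicts one value of $F_{t+1}$.

**Algorithm 1.** *Given: access to $G$ and a target $\zeta\in X$. Find: a prediction of $F_{t+1}(\zeta)$, or reject.*

1. Choose $\kappa$ random progressions of length $d+2$ and $\kappa$ random check points. Mark the points of the progressions, the points needed for the identities at the check points, and the points needed to compute $F_{t+1}(\zeta)$.
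2. For each marked point $u$, choose a curve $\gamma(\lambda)=u+\sum_{i=1}^\kappa\lambda^ic_i$ with independent uniform $c_i\in X$. Read $G(\gamma(\lambda))$ for all $\lambda\ne0$. Reject unless these values fit a polynomial in $\lambda$ of degree at most $d\kappa$. Denote its value at 0 by $\tilde G(u)$.
3. Read $G$ on the progressions. Reject unless it equals $\tilde G$ there and its $(d+1)$-st differences vanish.
4. Reject unless $\tilde G$ satisfies the identities at the check points. Otherwise accept, and compute the prediction from $\tilde G$.

The test reads at most $q=\ell^{O(1)}$ points, and each of them is uniformly distributed. If all values read agree with $F_t$, it accepts and predicts correctly. We say that the test is *fooled* if it accepts although some value read differs from $F_t$.

**Lemma 5.** *For every $G$ and $\zeta$, the test is fooled with probability $e^{-\Omega(\ell)}$.*

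**Proof.** If some component of $G$ fails the hypothesis of the Rubinfeld–Sudan theorem, step 3 is passed with probability at most $\exp(-\kappa/(2(d+2)^2))=e^{-\Omega(\ell)}$. Otherwise $G$ differs from a table $H$ of degree at most $d$ on a set $B$ of density at most $(4\ell+4)/(d+2)^2\le1/8$.

Suppose that a curve passes step 2 with a polynomial other than $H\circ\gamma$. Then at least $p-1-d\kappa\ge(p-1)/2$ of its points lie in $B$. Any $\kappa$ of its points with distinct $\lambda\ne0$ are independent and uniform. So this event has probability at most

$$\binom{p-1}{\kappa}8^{-\kappa}\Big/\binom{(p-1)/2}{\kappa}\le2^{-\kappa}.$$

Hence, except with probability $q2^{-\kappa}$, acceptance implies that all values read and all values $\tilde G(u)$ agree with $H$.

If $H=F_t$, the test is then not fooled. If $H\ne F_t$, one of the identities fails for $H$. By the Schwartz–Zippel lemma it holds at all check points with probability at most $(3d/p)^\kappa\le2^{-\kappa}$. $\square$

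### 3.3 From tests to a matrix

**Theorem 2.** *Suppose that a randomized parallel algorithm finds a $(1+\delta)$-dominant submatrix of every rational matrix of full column rank and bit length $L$, for every given $0<\delta<1$, in time $(\log L/\delta)^{O(1)}$ with $\exp((\log L/\delta)^{O(1)})$ processors. Then every problem in P has a randomized parallel algorithm that, on inputs of length $m$, takes time $(\log m)^{O(1)}$ with $\exp((\log m)^{O(1)})$ processors.*

**Proof.** We evaluate the circuit of Section 3.1. Encode each value of a table by a string of $w=O(\ell\log p)$ signs $\pm1$. An *assignment* to layer $t$ gives a string to each point of $X$. A point is *wrong* if its string is not the code of its value in $F_t$. A test rejects if it reads a string that is not a code. Lemma 5 still applies, since such strings can be replaced by codes of incorrect values.

*Sampling the tests.* Let $Q$ be the number of points in $X$, and put

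$$\eta=\frac1{4q},\qquad \rho=\frac{\eta}{16wq},\qquad D=\lceil10w/\rho^2\rceil=\ell^{O(1)}.$$

For every $t<T$ and every target, draw $D$ independent tests and fix their random choices. With probability $1-o(1)$, the following statements hold for all $t$.

(i) Every assignment to layer $t$ fools at most $\rho DQ$ of the tests reading that layer.

(ii) For every set $B$ of at most $\eta Q$ points, at most $\eta Q/2$ targets have more than $D/2$ tests that read a point of $B$.

(iii) Every point is read by at most $2qD$ tests.

For (i), a fixed assignment fools each test with probability at most $\rho/2$. By Hoeffding's inequality, the failure probability is at most $2^{wQ}e^{-\rho^2DQ/2}$. For (ii), each test meets a fixed $B$ with probability at most $q\eta=1/4$. The targets are therefore exceptional independently, each with probability at most $e^{-D/8}$, and the failure probability is at most $4^Qe^{-D\eta Q/16}$. For (iii), Chernoff's inequality gives $Qe^{-qD/3}$. All three bounds are $o(1/T)$.

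*The matrix.* There are three kinds of slots.

* Each sign of each point of each layer has a slot with two rows, one for each value $\xi=\pm1$. The pattern equals $-\xi$ at the slots of all tests that read or predict this sign. In layer 0 we keep only the rows that encode $F_0=0$.
* Each test has an auxiliary slot with one row. Its pattern equals 1 at the slot of the test.
* Each test has a slot with an *idle* row of zero pattern, and one more row for every setting of the signs read that it accepts. Suppose that it reads $\nu$ distinct signs. The pattern of such a row equals $2w\xi'$ at a sign read, where $\xi'$ is the value in the setting. It equals $\xi'$ at a sign of the target in the next layer, where $\xi'$ is the predicted value. It equals $2w\nu-2w$ at the auxiliary slot.

All other pattern entries are zero. By (iii), the 1-norms of the patterns are bounded by some $s=\ell^{O(1)}$. Take $h=s$, $\theta=1/(6s^2)$ and $\delta=\theta^3$. Then $1/\delta=\ell^{O(1)}$, and the matrix has bit length $\exp(\ell^{O(1)})$.

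This matrix can be written down in parallel time $\ell^{O(1)}$ with $\exp(\ell^{O(1)})$ processors. Indeed, we enumerate all settings of each test in parallel. The coefficients in (5)–(8) are sums of at most $M$ explicit products, and they involve no computed gate values.

*Dominant submatrices.* Take any $(1+\delta)$-dominant submatrix. Scores are integers and $4\theta hs<1$. So, by Lemma 1, every slot selects a row of maximal score. The selected signs define an assignment to every layer.

The idle row of a test has score 0. Another row of that test has score

$$2w-4w\cdot(\text{number of signs read that differ from its setting})+\sum_{\text{predicted signs}}\xi'\xi .$$

The last sum lies in $[-w,w]$. The score is thus positive if the setting agrees with the assignment, and negative otherwise. Consequently a test selects a non-idle row exactly when it accepts the assignment, and then it selects the row of the actual setting.

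We claim that every layer has at most $\eta Q$ wrong points. This holds for layer 0. Assume it for layer $t$. By (ii), all but $\eta Q/2$ points of layer $t+1$ are predicted correctly by at least $D/2$ accepting tests.

Suppose that one of these points is wrong, and consider one of its wrong signs. Each correct prediction contributes $-1$ to the score of that sign. A positive contribution can only come from an accepting test that reads the sign or predicts it wrongly. Such a test is fooled, and it contributes at most $2w$. The selected score is nonnegative, because the other row of the slot has the opposite score. Hence at least $D/(4w)$ fooled tests read or predict this point.

By (i), there are at most $(q+1)\rho DQ\le2q\rho DQ$ incidences between fooled tests and points of layer $t+1$. The number of wrong points in this layer is therefore at most

$$\eta Q/2+8wq\rho Q=\eta Q,$$

which proves the claim.

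The last layer thus gives $f_M$ correctly outside a fraction $\eta$ of $X$. The output of the circuit is the value of $f_M$ at the output gate. We interpolate it from $d+1$ points on a random line through that point, with error probability at most $(d+1)\eta=o(1)$. Altogether the circuit is evaluated correctly with probability at least $2/3-o(1)$, in time $\ell^{O(1)}$ with $\exp(\ell^{O(1)})$ processors. A majority vote over a constant number of repetitions completes the proof. $\square$

## 4 Conclusion and future work

For sufficiently small fixed tolerances, the number of passes made by `maxvol` is optimal up to a factor $r^{\varepsilon}\log r$ among algorithms with fewer than $n^{1-\varepsilon}$ bits of memory. For tolerances of order $1/\log r$, it is optimal up to polylogarithmic factors. With free access to the matrix, a parallel algorithm whose time is polynomial in $\log n$ and $1/\delta$ would parallelize all of P, in the sense of Theorem 2.

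Three questions remain open. Theorem 1 needs a very small $\delta$, while Proposition 1 shows that the number of messages drops to $O(\sqrt r)$ for $\delta>1$. The behavior between these ranges, including $\delta=10^{-2}$, is unknown. We have not proved Theorem 2 for a tolerance independent of the size of the matrix. Finally, our bounds concern the length of the chain of steps and say nothing about the total number of arithmetic operations.

## References

[1] S. A. Goreinov, I. V. Oseledets, D. V. Savostyanov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, How to find a good submatrix, ICM Research Report 08-10, Hong Kong Baptist University, 2008.

[2] D. E. Knuth, Semi-optimal bases for linear dependencies, *Linear Multilinear Algebra*, **17**: 1–4, 1985.

[3] M. Gu and S. C. Eisenstat, Efficient algorithms for computing a strong rank-revealing QR factorization, *SIAM J. Sci. Comput.*, **17**: 848–869, 1996.

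[4] B. Awerbuch and R. Kleinberg, Online linear optimization and adaptive routing, *J. Comput. System Sci.*, **74**: 97–114, 2008.

[5] A. Damle, S. Glas, A. Townsend, and A. Yu, How to reveal the rank of a matrix?, arXiv:2405.04330, 2024.

[6] A. Çivril and M. Magdon-Ismail, On selecting a maximum volume sub-matrix of a matrix and related problems, *Theoret. Comput. Sci.*, **410**: 4801–4811, 2009.

[7] A. Osinsky and I. Kozyrev, Subset selection for matrices by column exchange, arXiv:2604.14418, 2026.

[8] J. W. Demmel, L. Grigori, M. Gu, and H. Xiang, Communication avoiding rank revealing QR factorization with column pivoting, *SIAM J. Matrix Anal. Appl.*, **36**: 55–89, 2015.

[9] S. A. Vavasis, Gaussian elimination with pivoting is P-complete, *SIAM J. Discrete Math.*, **2**: 413–423, 1989.

[10] A. A. Schäffer and M. Yannakakis, Simple local search problems that are hard to solve, *SIAM J. Comput.*, **20**: 56–87, 1991.

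[11] N. Nisan and A. Wigderson, Rounds in communication complexity revisited, *SIAM J. Comput.*, **22**: 211–219, 1993.

[12] S. Assadi, Y. Chen, and S. Khanna, Polynomial pass lower bounds for graph streaming algorithms, *Proc. STOC*, 2019.

[13] L. Babai, L. Fortnow, L. A. Levin, and M. Szegedy, Checking computations in polylogarithmic time, *Proc. STOC*, 1991.

[14] M. Naor, O. Paneth, and G. N. Rothblum, Incrementally verifiable computation via incremental PCPs, *Proc. TCC*, 2019.

[15] R. E. Ladner, The circuit value problem is log space complete for P, *SIGACT News*, **7**(1): 18–20, 1975.

[16] R. Rubinfeld and M. Sudan, Robust characterizations of polynomials with applications to program testing, *SIAM J. Comput.*, **25**: 252–271, 1996.
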